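# The Limits of Adaptive Weights in Online Least-Squares Classification on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhao and Gao classify graph nodes online by ridge regression on spectral features, with an adaptive weight on each example and extra updates on low-margin rounds. We ask what any choice of weights and update rule can achieve under full label feedback, on data in the unit ball of $\mathbb R^d$ that are separable with margin $\gamma$. For two classes and $d\ge20$, every rule can be forced to make $\Omega\big(\frac d\gamma\log(1+\frac1{d\gamma})\big)$ mistakes, even if it knows the separator and uses unbounded weights. Unit weights already attain this order. For three or more classes sharing one covariance matrix, as in their algorithm, every rule of bounded leverage can be forced to make $\Omega(1/\gamma^2)$ mistakes once $d$ exceeds a constant depending only on the leverage bound. This is no better than the Perceptron. For deterministic rules that see only the examples, the hard sequences arise as spectral features of weighted graphs.

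## 1 Introduction

Online node classification is often reduced to linear prediction on features derived from the graph Laplacian [Herbster and Pontil, 2006; Gu *et al.*, 2013]. The full-information algorithm MOLG-F of [Yang *et al.*, 2018] runs least squares on these features with two refinements. It weights each example, following the min-max regression of [Forster, 1999; Moroshko and Crammer, 2014]. It also updates on correct predictions of small margin, and its mistake bound is reduced by the number of such updates. Both refinements amount to choosing a nonnegative weight in each round. The second-order Perceptron [Cesa-Bianchi *et al.*, 2005], AROW [Crammer *et al.*, 2009] and least squares with exponential forgetting are other such choices.

Earlier analyses give upper bounds for particular rules [Orabona *et al.*, 2012; Orabona *et al.*, 2015], and they leave room for a large gain from a better rule. The ellipsoid method also stores one vector and one matrix, and it makes only $O(d^2\log(2/\gamma))$ mistakes [Maass and Turán, 1994; Yang *et al.*, 2009]. Hence the general $\Omega(1/\gamma^2)$ lower bound (see [Beygelzimer *et al.*, 2019]), which needs high dimension, cannot apply in fixed dimension. We know of no earlier lower bound that closes this gap for adaptive weights.

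In this paper, we show that the gain is not available. With two classes, no weight rule improves on error-driven unit weights by more than a constant factor in the worst case (Theorem 1, $d\ge20$). With three or more classes, a shared covariance matrix is a further obstacle: rules of bounded leverage, including MOLG-F, cannot beat the order $1/\gamma^2$ of [Novikoff, 1962] even in constant dimension (Theorem 2). Both adversaries use the folklore device of presenting points orthogonal to the current predictor. The difficulty is to keep such points available when the learner chooses each weight after seeing the example.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A prime marks the value of a quantity after the current round. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Framework of Weighted Node Classification

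A sequence $(x_t,y_t)\in\mathbb R^d\times[K]$ is *$\gamma$-separable* if $|x_t|\le1$ and some $U=[u_1,\dots,u_K]$ with $\|U\|_F\le1$ satisfies $(u_{y_t}-u_j)\cdot x_t\ge\gamma$ for all $t$ and all $j\ne y_t$.

**Definition 1.** A *weighted learner* starts from $A=bI$ and $\mathbf B=0\in\mathbb R^{d\times K}$, where $b>0$. Given $x$, it computes the scores $\mathbf f=\mathbf B^\top A^{-1}x$ and predicts a class of highest score. It then receives $y$ and sets $\mathbf y=e_y-e_j$, where the *competitor* $j$ has the highest score among the other classes. Ties go to the smallest index. Finally it chooses any weight $a\ge0$ and updates
$$A'=A+axx^\top,\qquad \mathbf B'=\mathbf B+ax\mathbf y^\top .$$
With $q=x^\top A^{-1}x$, the learner has *leverage at most $\Lambda$* if $aq\le\Lambda$ in every round.

The weight may depend on the history, the current label, $\gamma$, $U$ and random bits. Skipping an update means $a=0$. MOLG-F takes $a\in\{0,1/(1-q)\}$, so its leverage is at most $1/(b-1)$ for $b>1$. It includes the current input in $A$ before predicting, which only multiplies all scores by a positive number.

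For $V=\operatorname{tr}(\mathbf B^\top A^{-1}\mathbf B)$, the Sherman–Morrison formula gives
$$V'=V+a|\mathbf y|^2-\frac{a|\mathbf y-\mathbf f|^2}{1+aq}.\tag{1}$$
The following benchmarks are tunings of the analyses in [Cesa-Bianchi *et al.*, 2005; Orabona *et al.*, 2012].

**Proposition 1.** *Let $a=1$ on mistakes and $a=0$ otherwise, and let the sequence be $\gamma$-separable.*

*(i) If $K=2$ and $b=d$, there are $O\big(\frac d\gamma\log(1+\frac1{d\gamma})\big)$ mistakes.*

*(ii) For any $K$, if $b=4/\gamma^2$, there are at most $4/\gamma^2$ mistakes.*

*Proof.* On a mistake $\mathbf y\cdot\mathbf f\le0$, so (1) gives $V'-V\le2\min\{1/b,\log(1+q)\}$. After $T$ mistakes, $p=\operatorname{tr}(U^\top\mathbf B)$ satisfies $p\ge\gamma T$ and $p^2\le V(b+\sum|U^\top x|^2)$. Thus $\gamma^2T^2\le(2T/b)(b+T)$, which is (ii).

For (i) we may assume $u_2=-u_1$. Then $\sum|U^\top x|^2\le p$, so $p\le V+\sqrt{dV}$. Also $V\le2\log\det(A/b)\le2d\ell$, where $\ell=\log(1+T/d^2)$. Hence $\gamma T\le2d(\ell+\sqrt\ell)\le4\sqrt T$, and $T\le16/\gamma^2$. This settles $d\gamma\ge1$. For $d\gamma<1$, substitute this bound into $\ell$. □

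### 2.1 Realization on Graphs

The rank-$d$ features of node $i$ are $(v_k(i)/\sqrt{\lambda_k})_{k\le d}$, formed from the Laplacian eigenpairs with the $d$ smallest nonzero eigenvalues.

**Lemma 1.** *Any finite sequence in the unit ball of $\mathbb R^d$ is, for a suitable eigenbasis, the sequence of rank-$d$ features of distinct nodes in a connected weighted graph.*

*Proof.* Append the negatives of the points. Then append further opposite pairs in the ball until the $d\times n$ matrix $X$ of all points satisfies $XX^\top=\beta I$ with $\beta>0$. Give edge $ij$ the weight $2+x_i\cdot x_j>0$. Since $X\mathbf 1=0$, the Laplacian is $2nI-2\mathbf 1\mathbf 1^\top-X^\top X$. Its smallest nonzero eigenvalue is $2n-\beta$, with the rows of $X/\sqrt\beta$ as an eigenbasis. Rescale the edge weights so that this eigenvalue becomes $1/\beta$. □

If a deterministic weight rule sees only the examples, the adversaries below can be simulated in advance. Both theorems then hold for a fixed sequence of distinct nodes in a fixed graph.

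## 3 A Lower Bound for Arbitrary Weights

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $K\ge2$, $d\ge20$ and $\gamma\in(0,1]$. Against every weighted learner, an adaptive adversary can produce a $\gamma$-separable sequence of at least $c\,\frac d\gamma\log(1+\frac1{d\gamma})$ examples on which every prediction is wrong.*

Fix a unit vector $u$, and take $u_2=-u$ and $u_j=0$ for $j\ne2$. The adversary presents $x=-z$ with label 2, where $u\cdot z\ge\gamma$. Put $B=\sum az$ and $w=A^{-1}B$. As long as $w\cdot z=0$, all scores vanish, class 1 is both the prediction and the competitor, and $\mathbf B=B(e_1-e_2)^\top$. It therefore suffices to prove the following.

**Lemma 2.** *There are absolute constants $c_0,C_0,\kappa_0>0$ such that, if $d\ge20$ and $\kappa:=d\gamma\le\kappa_0$, the adversary can play $c_0\frac d\gamma\log\frac1\kappa$ points with $w\cdot z=0$, $u\cdot z\ge\gamma$ and $|z|\le C_0$.*

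To deduce Theorem 1, apply the lemma with margin $C_0\gamma$ in dimension $\min\{d,\lfloor\kappa_0/(C_0\gamma)\rfloor\}$. Then divide all points by $C_0$, which only amounts to changing $b$. If this dimension is below 20, then $\gamma$ is bounded below and the first round suffices.

The idea is as follows. Points of margin $\gamma$ teach little, but they leave $A$ small in direction $u$, and this eventually turns $w$ toward $u$. Points of margin 1 repair $A$, but they are safe only when $w\cdot B$ is large. The adversary alternates between the two kinds. When a huge weight makes the repair too slow, it gives up two dimensions and starts afresh.

### 3.1 Coordinates and Invariants

For a round with $w\cdot z=0$, put $\theta=aq/(1+aq)$, $v=a\theta$ and $r=\theta/q$. In this section $V=w\cdot B$. Then
$$w'=w+rA^{-1}z,\qquad A'^{-1}=A^{-1}-rA^{-1}zz^\top A^{-1},\qquad V'=V+v,\tag2$$
$$a=v+r,\qquad r\le1/q,\qquad r^2\le v/q.\tag3$$
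If all future points lie in a subspace $\mathcal V$, then (2) involves only the restrictions of the forms $w$ and $A^{-1}$ to $\mathcal V$. We may thus treat $\mathcal V$ as the whole space, with $A$ the inverse of the restricted form and $B=Aw$.

Let $E=\mathcal V\cap u^\perp$, and define
$$p=u\cdot B,\quad N=u\cdot(Au-\gamma B),\quad s=\frac{Au-\gamma B}N,\quad J=p-\gamma V,\quad\lambda=\frac JN,$$
$$\Pi=I-su^\top,\quad G=\Pi B,\quad M=\Pi A\Pi^\top,\quad\Gamma=w\cdot G,\quad g=G/\Gamma,$$
with $g=0$ when $B=0$. We call $s$ the *anchor*. It satisfies $u\cdot s=1$ and $w\cdot s=\lambda$. The map $\Pi$ projects onto $E$ along $s$, and $M$ is positive definite on $E$. Substitution and Cauchy–Schwarz give
$$\Gamma=V-p\lambda=V(1-\gamma\lambda)-N\lambda^2,\qquad Mw=(1-\gamma\lambda)G,\qquad z^\top A^{-1}z\ge(\Pi z)^\top M^{-1}\Pi z.\tag4$$
In particular $G^\top M^{-1}G=\Gamma/(1-\gamma\lambda)$ and $M\succeq(1-\gamma\lambda)\Gamma gg^\top$.

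We fix a small constant $c_1$, then a large constant $Q$, and then take $\kappa_0$ small enough for all inequalities below. The constants $C$ do not depend on $Q$. Put
$$k=d/5,\qquad H=\kappa^{-1/20},\qquad\eta=16Q\gamma/k,\qquad h=(1+\eta)^t,$$
where $t$ counts all rounds played so far. The game stops as soon as $h>H$. The adversary also keeps a reserve subspace $E_0\subset E$, and $\operatorname{tr}_0M$ denotes the trace of $M$ compressed to $E_0$.

**Definition 2.** The state is *ready*, with scale $m$ and radius $\rho$, if

- $N\ge m$, $\ 0\le J\le2N+m$ and $V\le100N$;
- either $B=0$, or $\Gamma=100m$ and $|g|\le\rho$;
- $\operatorname{tr}M\le dh\rho^2m$ and $\operatorname{tr}_0M\le d\rho^2m$.

**Lemma 3 (one epoch).** *Suppose the state is ready, $\dim E_0\ge k+3$ and $\dim E-\dim E_0\ge k+2$. Let $L=H^{1/8}$ if $\rho>\gamma$, and $L=c_1\gamma^{-1}\log H$ otherwise. The adversary can play points with $w\cdot z=0$, $u\cdot z\in\{\gamma,1\}$ and $|\Pi z|\le C\rho$ until the game stops or, after at least one round, the state is ready again in one of two ways.*

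*(a) Ordinary end: the radius is $\rho/2$ and the subspaces are unchanged.*

*(b) Time-out: the epoch had at least $L$ rounds, the radius is $\rho e^{-L/4}$, and each of $\dim E_0$ and $\dim E-\dim E_0$ has dropped by at most 2.*

*During the epoch the anchor travels at most $C\rho$ if $\rho>\gamma$, and at most $C\rho/\gamma$ otherwise.*

The proof has three phases. We divide $A$, $B$ and the weights by $m$ and measure lengths in $E$ in units of $\rho$, so that $m=\rho=1$.

### 3.2 Points of Small Margin

The first two phases use *low points* $z=\gamma s+\xi$ with $\xi\in E$. These leave $N$ and $s$ unchanged, and
$$G'=G+a\xi,\qquad M'=M+a\xi\xi^\top,\qquad J'=J+\gamma r.$$
Let $D=\sum v$ and $j=\gamma\sum r$, summed over the low rounds of the epoch. We claim that
$$j\le2\ \text{ and }\ j^2\le D/4\quad\Longrightarrow\quad\lambda\le5,\quad D/2\le\Gamma\le D+100,\quad\lambda^2gg^\top\preceq M.\tag5$$
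The bound on $\lambda$ follows from $J\le2N+3$. Marking the start of the epoch by the index 0, (4) gives
$$\Gamma=\Gamma_0+D(1-\gamma\lambda)-j(\gamma V_0/N+\lambda+\lambda_0).$$
If $\Gamma_0=100$, the last term is at most 22, so $\Gamma\ge D/2+50$. If $B_0=0$, it equals $j^2/N\le D/4$, and $\lambda\le j$. In both cases $\Gamma\ge D/2$ and $\lambda^2\le\Gamma/2$, which proves (5).

**Phase 1: increasing $V$.** While $D<Q$, choose $f\in E$ orthogonal to $E_0$, $w$ and $G$, with
$$|f|^2=\kappa h,\qquad f^\top Mf\le|f|^2\operatorname{tr}M/k.$$
Such an $f$ exists because the constraints leave at least $k$ dimensions. Play $\xi=f-\gamma\lambda g$, so that $w\cdot z=0$.

Put $Z=\operatorname{tr}M/(\kappa h)$, which starts at most $1/\gamma$. By (4) and Cauchy–Schwarz, $q\ge|f|^4/(f^\top Mf)\ge k/Z$.

Let $\omega$ be the total weight of the phase so far. We show by induction that before each round $\omega\le1/\gamma$, $Z\le3/\gamma$ and (5) applies. These imply $|\gamma\lambda g|^2\le\gamma^2\operatorname{tr}M\le\kappa h$. Hence $|\xi|^2\le2\kappa h$ and
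$$(1+\eta)Z'\le Z+2a.$$
Summing over the earlier rounds shows that the values of $Z$, up to and including the current round, add up to at most $4/(\gamma\eta)$. Thus $\sum1/q\le1/(4Q\gamma^2)$. By (3) and Cauchy–Schwarz,
$$j^2\le D/(4Q)$$
after the current round. If still $D<Q$, then $j\le1/2$ and $\omega=D+j/\gamma\le1/\gamma$. Also $Z\le1/\gamma+2\omega\le3/\gamma$, which closes the induction. The final round adds at most $\gamma/q\le3/k\le1$ to $j$. So the phase ends with $j\le3/2$ and $\omega\le D+2/\gamma$.

Since $f\perp E_0$, (5) shows that a round multiplies $\operatorname{tr}_0M$ by at most $1+a\gamma^2$. Moreover $G\cdot\xi\le0$, $a^2\le2v^2+2v/q$ and $\kappa h/q\le15h$. At the end of the phase we therefore have
$$\operatorname{tr}M\le dh(5+2\gamma D),\qquad\operatorname{tr}_0M\le d(3+\gamma D),\qquad|G|^2\le CH(D+\kappa D^2).\tag6$$

**Phase 2: shortening $G$.** The factor $H$ in the last bound is too large, so we rotate $G$ toward a direction in which $M$ is small. Skip this phase if $D\ge H^2$.

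Otherwise let $M_*$ be the present value of $M$. By (6) and interlacing, its four smallest eigenvalues are at most $4d/k=20$. For this phase only, give $E$ the inner product with matrix $\max(I,M_*^{-1})$. Lengths only increase, so upper bounds transfer back. In the new inner product $M_*\succeq I$, its four smallest eigenvalues are still at most 20, and $|G|^2\le CHD$ because $G^\top M_*^{-1}G\le2\Gamma$.

Let $e$ be a unit eigenvector for the smallest eigenvalue of $M_*$. Write $G=\alpha e+G^\circ$ with $G^\circ\perp e$. The phase continues while $D<H^2$ and $|G^\circ|^2>D$. In each round choose two unit vectors.

- Take $\tau=\tau_1\operatorname{sgn}(\alpha)e-\tau_2G^\circ/|G^\circ|$, with $\tau_1,\tau_2\ge0$, orthogonal to $M_*^{-1}G$. Here $\operatorname{sgn}0=1$. This is possible because $\operatorname{sgn}(\alpha)e$ and $G^\circ$ both have nonnegative inner product with $M_*^{-1}G$.
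- Take $\bar e$ in the span of the four lowest eigenvectors, orthogonal to $e$, $G$ and $M_*^{-1}G$.

With $\varepsilon=\gamma^{1/3}$ and $\xi_0=\varepsilon(\tau+\bar e)$, play $\xi=\xi_0-(\gamma\lambda+w\cdot\xi_0)g$. Again $w\cdot z=0$.

Now let $\omega$ be the total weight of this phase. Assume inductively that $\varepsilon\omega\le H^2$, $|G|\le H^2$, and all earlier $\xi$ of the phase had length at most $2\varepsilon$. Then $\|M-M_*\|\le4\varepsilon H^2$, and (4) gives
$$|w\cdot\xi_0|\le|\xi_0^\top(M^{-1}-M_*^{-1})G|\le8\varepsilon^2H^4.$$
Since $\varepsilon H^6\le\kappa^{1/30}$, we get $|\xi-\xi_0|\le\varepsilon/4$, and so $|\xi|\le2\varepsilon$. Next,
$$q\ge(\bar e\cdot\xi)^2/(\bar e^\top M\bar e)\ge\varepsilon^2/40.$$
Consequently $j\le3/2+\gamma\omega+40\varepsilon\le2$ after the round, so (5) still applies. Also
$$a^2\varepsilon^2\le2\varepsilon^2v^2+80v.\tag7$$

Consider a round that ends with $D'<H^2$. Then $a^2\varepsilon^2\le Cv$ and $\|M'-M_*\|\le1$. Hence
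$$\alpha'^2\le(e^\top M'e)(G'^\top M'^{-1}G')\le CD',$$
and the same bound holds at the start of the phase. Furthermore,
$$|\alpha'|\ge|\alpha|+a\varepsilon(\tau_1-\tfrac14),\qquad|G^{\circ\prime}|\le|G^\circ|-a\varepsilon(\tau_2-\tfrac14)+C\min\Big\{a\varepsilon,\frac{a^2\varepsilon^2}{\sqrt D}\Big\}.$$
The last term is at most $C(\sqrt{D'}-\sqrt D)$, and $\tau_1+\tau_2\ge1$. So the potential $|\alpha|-|G^\circ|+C\sqrt D$ increases by at least $a\varepsilon/2$. It starts above $-C\sqrt{HD}$ and stays below $C\sqrt D$. Hence $\varepsilon\omega$ and $|G|$ are both at most $C\sqrt{HD}\le H^2$, which closes the induction.

If the phase ends with $D<H^2$, then $|G|^2\le CD$. Otherwise, by (7), its last round adds at most $C(\sqrt D+\varepsilon D)$ to $|G|$, so $|G|\le CD/\sqrt H$. In either case the phase adds at most $C(1+\varepsilon^2D)$ to the traces.

Put $X=\min\{D,H\}\ge Q$. Whether or not Phase 2 was skipped, we now have
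$$\tfrac D2\le\Gamma\le2D,\qquad|g|^2\le\frac CX,\qquad\operatorname{tr}M\le\frac{Cdh\Gamma}X,\qquad\operatorname{tr}_0M\le\frac{Cd\Gamma}X.\tag8$$
We also record that, just before the last low round of the epoch,
$$\operatorname{tr}M\le Cdh,\qquad\operatorname{tr}_0M\le Cd.\tag9$$

### 3.3 Points of Large Margin

**Phase 3: increasing $N$.** While $V>100N$, play $z=s-\lambda g$, for which $u\cdot z=1$ and $w\cdot z=0$. Put
$$\nu=N/V,\qquad\mu=p/V=\gamma+\lambda\nu,\qquad\sigma=1-N/N'.$$
The phase *times out* if $\sum\sigma\ge L$ while still $V>100N$.

We have $N'=N+(1-\gamma)a$ and $0\le J'-J\le a\le2(N'-N)$. Thus $J\le2N+3$ and $\lambda\le5$ throughout. It follows that $\mu\lambda\le1/3$ and $\Gamma=V(1-\mu\lambda)\ge2V/3$.

From the definitions, $Au-\mu B=N(1-\mu\lambda)z$. Hence
$$A^{-1}z=q(u-\mu w),\qquad1/q=N(1-\mu\lambda),\qquad\theta\le2\sigma.\tag{10}$$
The updates are therefore $w'=w+\theta(u-\mu w)$ and $s'=s-\sigma\lambda g$. They yield
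$$G'=\Big(1+\frac{\sigma\lambda}\Gamma\Big(p-\frac N{1-\gamma}\Big)\Big)G,\qquad g'=\frac g{1-\theta\mu}.$$
So one round changes $|g|$ and $\Gamma$ by factors $\exp(O(\sigma(\gamma+\nu)))$.

Let $V_1$ be the value of $V$ at the start of the phase. Before each round $V_1\le V\le V_1+2N$, so $N\le V_1/50\le D$. Since $\sigma N\le\min\{N'-N,N\}$ and $\sigma\le\min\{\log(N'/N),1\}$, we obtain
$$\sum\sigma\nu\le1,\qquad\sum\sigma\le1+\min\{\log D,L\}.$$
Use $\log D$ when $D\le H$ and $L$ when $D>H$. For small $c_1$, this shows that $|g|$ and $\Gamma$ change over the phase by factors of at most $CX^{1/16}$. In particular $|g|\le CX^{-7/16}$.

The same two cases give $\sum\sigma\le CX^{1/8}$ if the original radius exceeds $\gamma$, and $\sum\sigma\le CX^{1/8}/\gamma$ otherwise. This proves the bound on the anchor's travel in Lemma 3.

Let $F=\{\xi\in E:w\cdot\xi=0\}$. By (2) and (10), the phase changes neither $F$ nor $A^{-1}\xi$ for $\xi\in F$. The decomposition $\mathcal V=F\oplus\operatorname{span}(Au,B)$ is $A^{-1}$-orthogonal, and $\Pi$ maps the second summand onto $\mathbb Rg$. With (4), this gives
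$$M=A_F+(1-\gamma\lambda)\Gamma gg^\top,\tag{11}$$
where $A_F$, the inverse of the form $A^{-1}$ on $F$, is constant during the phase.

**Ordinary end.** Suppose $V\le100N$. By (8) and (11),
$$\operatorname{tr}M\le Cdh\Gamma X^{-7/8},\qquad\operatorname{tr}_0M\le Cd\Gamma X^{-7/8}.$$
Take $m_+=\Gamma/100$. Then $m_+\le V/100\le N$, and $m_+\ge DX^{-1/16}/C\ge3$. Since $X\ge Q$ is large, the state is ready with scale $m_+$ and radius $1/2$.

**Time-out.** There have been at least $L$ rounds, and $N\ge e^L$. Let $z^-$ be the last low point, and let $A^-,w^-,M^-$ describe the state just before it. Put
$$E_+=\{\xi\in E:\ w^-\cdot\xi=0,\ \ \xi^\top(A^-)^{-1}z^-=0\}.$$
By (2), that round changed neither $w\cdot\xi$ nor $A^{-1}\xi$ for $\xi\in E_+$. Hence $E_+\subset F$, and Phase 3 did not change them either.

Restrict all further play to $\mathbb Rz\oplus E_+$, where $z=s-\lambda g$, and take $E_0\cap E_+$ as the new reserve. On this space $w=0$, and $z$ is $A^{-1}$-orthogonal to $E_+$ by (10). The restricted state thus has $B=0$, anchor $z$, and $N=1/q\ge\frac23e^L$.

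Its matrix $M$ is the inverse of the form $(A^-)^{-1}$ on $E_+$. By (4), this is dominated by the compression of $M^-$ to $E_+$, so it obeys (9). The state is therefore ready with scale $1/q$ and radius $e^{-L/4}$. Since $E_+$ has codimension at most 2 in $E$, Lemma 3 is proved. □

### 3.4 Proof of Lemma 2

Start with $\mathcal V=\mathbb R^d$, $s=u$, $m=b$, $\rho=1$ and $\dim E_0=\lfloor d/2\rfloor$. This state is ready. Run epochs until $h>H$ or until the $\lfloor d/10\rfloor$-th time-out. In every epoch, both dimensions in Lemma 3 are at least $3d/10+1\ge k+3$.

The radius at least halves in each epoch. So the anchor's total travel is at most $C\sum\rho+C\sum_{\rho\le\gamma}\rho/\gamma\le C$, and all points have norm at most an absolute constant.

If the game stops because $h>H$, it has lasted at least $\eta^{-1}\log H=\Omega(\frac d\gamma\log\frac1\kappa)$ rounds.

Otherwise there were $\lfloor d/10\rfloor$ time-outs. Each one with $\rho>\gamma$ multiplies $\rho$ by $\exp(-H^{1/8}/4)$. Since $\log(1/\gamma)=\log d+20\log H$, the number of these is at most
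$$\big\lceil4H^{-1/8}\log(1/\gamma)\big\rceil\le\lceil d/100\rceil\le\tfrac12\lfloor d/10\rfloor .$$
At least $d/40$ time-outs remain, and each took at least $c_1\gamma^{-1}\log H$ rounds. □

**Remark.** Ties are not the source of the bound. Let $K=2$, and add one dimension with unit vector $n$. In place of $z$, play $\tilde z=(1+\epsilon B\cdot n)z-\epsilon An$, where $\epsilon\ne0$ is tiny and $\epsilon B\cdot n\ge0$. Since $An$ is $A^{-1}$-orthogonal to the original space, the restricted state changes exactly as it would for $z$ with some other nonnegative weight. The learner's margin is $-\epsilon B\cdot n$. If this is zero and $a>0$, then $B\cdot n\ne0$ in the next round. So against a rule that always updates on ties, at least one of any two consecutive rounds has strictly negative margin.

## 4 Three or More Classes with a Shared Matrix

With a third class, examples from one decision boundary can enlarge $A$ in the direction needed to learn another.

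**Theorem 2.** *For every $\Lambda\ge1$ there are $c>0$ and $d_1$, depending only on $\Lambda$, such that the following holds for all $K\ge3$, $d\ge d_1$ and $\gamma\in(0,1]$. Against every weighted learner of leverage at most $\Lambda$, an adaptive adversary can produce a $\gamma$-separable sequence of at least $c/\gamma^2$ examples on which every prediction is wrong.*

*Proof.* As before, we may take $b=1$, and it suffices to force $\lfloor1/\gamma^2\rfloor$ mistakes with $|x|$ and $\|U\|_F$ bounded in terms of $\Lambda$. Write points as $z=(\chi,\xi)\in\mathbb R^2\times\mathbb R^{d-2}$. There are four types, grouped into two tasks.

| Type | Task | $\chi$ | Example | Label | Competitor |
|---|---|---|---|---|---|
| 1 | 1 | $(\gamma,1)$ | $z$ | 1 | 2 |
| 2 | 1 | $(\gamma,-1)$ | $-z$ | 2 | 1 |
| 3 | 2 | $(1,\gamma)$ | $z$ | 1 | 3 |
| 4 | 2 | $(-1,\gamma)$ | $-z$ | 3 | 1 |

The vectors $u_1=(1,1,0)$, $u_2=(0,1,0)$, $u_3=(1,0,0)$ and $u_j=0$ for $j>3$ separate these with margin $\gamma$. The adversary always plays a type of least total weight, preferring even types at ties. Let $m$ be 1 plus that least weight.

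Let $B_i=\sum az$ over task $i$, and put $w_i=A^{-1}B_i$ and $V_i=w_i\cdot B_i$. In a round of task $i$ we will arrange
$$w_{3-i}\cdot z=0,\qquad w_i\cdot z=-\epsilon,\tag{12}$$
where $\epsilon>0$ is tiny if $B_i\ne0$. If $B_i=0$, then $\epsilon=0$ and the type is even. By induction $\mathbf B=B_1(e_1-e_2)^\top+B_2(e_1-e_3)^\top$, every prediction is wrong, and the competitors are as in the table.

Such a round leaves $w_{3-i}$ and $V_{3-i}$ unchanged and preserves $B_1\cdot w_2=0$. It increases $V_i$ by at least $v-3\epsilon/q$, where $v=a^2/(a+1/q)$.

Partition $A$ into blocks conforming to $(\chi,\xi)$, and put
$$\Phi=A_{21}A_{11}^{-1},\qquad M=A_{22}-\Phi A_{12},\qquad\zeta=\xi-\Phi\chi.$$
The standard block formulas give
$$z^\top A^{-1}z=\chi^\top A_{11}^{-1}\chi+\zeta^\top M^{-1}\zeta,\qquad M'\preceq M+a\zeta\zeta^\top,\qquad\Phi'=\Phi+a\zeta\chi^\top(A_{11}')^{-1}.$$
Every type has weight at least $m-1$, so $A_{11}\succeq mI$.

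Fix a small absolute constant $\delta$, and let $R^2=2\Lambda/\delta$. We show by induction that each round can be played with
$$1/q\le\delta m/\Lambda,\qquad|\zeta|\le2Rm^{-1/4}.\tag{13}$$
The first inequality and the leverage bound give $a\le\delta m$. So 1 plus the total weight after a round lies between $m$ and $9m$. Comparison with integrals gives
$$\sum a|\zeta|^2\le CR^2\sqrt m,\qquad\|\Phi\|\le CR\sum am^{-5/4}\le CR,\tag{14}$$
where each summand uses the value of $m$ in its own round.

Let $D_i=\sum v$ over task $i$. By (13), $D_i\ge\sum a^2/(2\delta m)$, summed over that task. Choose each $\epsilon$ so small that $3\epsilon\delta m\le\gamma^2D_i/2$. Over at most $1/\gamma^2$ rounds we then have $V_i\ge D_i/2$.

Let $\beta_i$ be the first block of $B_i$. One of its coordinates is $\gamma\sum a$. The other is the difference between the weights of the two types of task $i$. By the least-weight rule, that difference is at most the largest single weight in the task. Hence
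$$|\beta_i|^2\le2\sum a^2\le8\delta mV_i.\tag{15}$$

Let $G_i$ be the second block of $B_i$ minus $\Phi\beta_i$. Then
$$w_i\cdot z=\beta_i^\top A_{11}^{-1}\chi+G_i^\top M^{-1}\zeta.$$
A task with $B_i=0$ imposes no constraint. For the others, (15) and $B_1\cdot w_2=0$ show that the vectors $G_i/\sqrt{V_i}$ have Gram matrix at least $(1-16\delta)I$ in the inner product $M^{-1}$. Also $|\beta_i^\top A_{11}^{-1}\chi|/\sqrt{V_i}\le4\sqrt{\delta/m}$.

For small $\epsilon$, (12) therefore has a solution $\zeta_0\in\operatorname{span}(G_1,G_2)$ with $\zeta_0^\top M^{-1}\zeta_0\le C\delta/m$. By (14), $\|M\|\le CR^2\sqrt m$. So $|\zeta_0|\le Rm^{-1/4}$ once $\delta$ is small.

By (14) again, there is a vector $f$ orthogonal to $M^{-1}G_1$ and $M^{-1}G_2$ with
$$|f|=Rm^{-1/4},\qquad f^\top Mf\le|f|^2\Big(1+\frac{CR^2\sqrt m}{d-4}\Big).$$
Play $\zeta=\zeta_0+f$. Then (12) holds, and $q\ge f^\top M^{-1}f\ge|f|^4/(f^\top Mf)$. Thus
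$$\frac1q\le\frac{\sqrt m}{R^2}+\frac{Cm}{d-4}\le\frac{\delta m}\Lambda$$
when $d$ is large in terms of $\Lambda$. This proves (13). Finally, $|z|\le CR$ by (13) and (14). □

**Discussion.** Theorem 2 applies to MOLG-F for every $b\ge2$, with $\Lambda=1$. By Proposition 1(ii), its order is exact for the class of bounded-leverage learners.

The obstacle is the shared matrix. One can instead keep a $Kd\times Kd$ matrix for the vectors $x\otimes\mathbf y$, as [Beygelzimer *et al.*, 2017] do. The proof of Proposition 1(i), applied to these vectors, gives $O\big(\frac{Kd}\gamma\log(1+\frac1{Kd\gamma})\big)$ mistakes. For fixed $K\ge3$ and fixed $d\ge d_1$, sharing the matrix thus costs bounded-leverage learners a nearly quadratic increase in mistakes.

Neither adversary ever allows a correct prediction. The term that [Yang *et al.*, 2018] subtract for aggressive updates is therefore zero on these sequences, whatever margin threshold is used.

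## 5 Conclusion and Future Work

We studied the worst-case number of mistakes of weighted least-squares learners on separable data with full label feedback.

1. With two classes and $d\ge20$, the best order over all weights and update rules is $\frac d\gamma\log(1+\frac1{d\gamma})$.
2. With three or more classes, a shared matrix and bounded leverage, the best order is $1/\gamma^2$ in every dimension above a constant.

In both cases, error-driven unit weights with a suitable regularizer are already optimal. We have not determined whether the leverage condition in Theorem 2 can be removed, and we have not optimized the dimension thresholds. The bandit algorithm MOLG-B keeps a separate matrix for each class and adds a confidence bonus, so it lies outside Definition 1 and our bounds do not cover it.
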